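# Order barriers for ODE approximations of the underdamped Langevin diffusion

Claude

*Autonomous unpublished manuscript*

**Abstract.** An ODE approximation of the underdamped Langevin diffusion replaces the Brownian motion on each step by a rescaled copy of a random path. We ask how accurate this can be if the number of linear pieces in the path may not grow with the dimension $d$. The ODE is solved exactly, and one path must serve for all frictions, all temperatures and all smooth bounded perturbations of a quadratic potential. The highest possible order is six, both for the weak error and for the joint stationary law of position and momentum. It is attained by an explicit Gaussian path with five pieces. Each higher order requires, and can be obtained with, $\Theta(d^{1/6})$ pieces. If the path may have any shape but must lie in a random subspace of bounded dimension, the highest order is seven, and each higher order requires $\Theta(d^{1/7})$ dimensions.

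## 1 Introduction

We study the SDE

$$dQ_t=P_t\,dt,\qquad dP_t=f(Q_t)\,dt-\nu P_t\,dt+\sigma\,dW_t,\tag{1}$$

where $Q,P\in\mathbb R^d$, $f=-\nabla U$, $\nu,\beta>0$ and $\sigma^2=2\nu/\beta$. We assume that $U(q)-\frac12|q|^2$ is smooth and bounded, with bounded derivatives of all orders. The process $X=(Q,P)$ has the stationary measure $\pi\propto e^{-\beta\mathcal H}$, where $\mathcal H(q,p)=U(q)+\frac12|p|^2$.

Foster [1] approximates (1) by replacing $W$ on each step with a path made of three linear pieces. The same three pieces give third order in every dimension. This suggests the question:

*How high can the order be, if the number of pieces is not allowed to depend on $d$?*

A **driver** is a random piecewise continuous path $\omega:[0,1]\to\mathbb R^d$ with $\omega_0=0$ such that $\|\omega\|_\infty$ has all moments. Its law may depend on $d$, but not on $U,\nu,\beta$ or the step size $h$. One step from $x=(q,p)$ is obtained by solving

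$$\widehat Q_t=q+\int_0^t\widehat P_s\,ds,\qquad \widehat P_t=p+\int_0^t\big(f(\widehat Q_s)-\nu\widehat P_s\big)\,ds+\sigma\sqrt h\,\omega_{t/h}\tag{2}$$

on $[0,h]$. Different steps use independent copies of $\omega$.

The driver has **$n$ pieces** if it is almost surely affine between at most $n-1$ interior knots. The knots may be random, jumps are allowed, and the coordinates may be dependent and non-Gaussian. It has **rank $r$** if it almost surely lies in a random subspace of dimension at most $r$. This covers all paths built from $r$ random vectors and scalar functions of time.

Let $C^\infty_{\rm pol}$ denote the smooth functions whose derivatives all grow polynomially. We use two notions of order, each required for all $U,\nu,\beta$ as above.

- **Weak order $m$.** For each $\phi\in C^\infty_{\rm pol}$, there are $C,k$ with $|\mathbb E\phi(\widehat X_h)-\mathbb E\phi(X_h)|\le C(1+|x|)^kh^{m+1}$ for $h\le1$.
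- **Sampling order $m$.** For small $h$, the chain has an invariant probability measure $\widehat\pi_h$ such that $\widehat\pi_h(\phi)-\pi(\phi)=O(h^m)$ for each $\phi\in C_c^\infty(\mathbb R^{2d})$.

The constants in these two estimates may depend on $d$.

**Theorem 1 (Piecewise linear drivers).**

(a) *There is an explicit continuous Gaussian driver, with i.i.d. coordinates and five pieces of equal duration, that has weak and sampling order six in every dimension.*

(b) *A driver with $n$ pieces and sampling order seven satisfies $n\ge(d/3200)^{1/6}$.*

(c) *For all $m$ and $d$, some continuous driver with at most $C_md^{1/6}$ pieces has weak and sampling order $m$.*

**Theorem 2 (Drivers of any shape).**

(a) *There is a continuous Gaussian driver, with i.i.d. coordinates and rank bounded independently of $d$, that has weak and sampling order seven.*

(b) *A driver with rank $r$ and sampling order eight satisfies $r\ge c\,d^{1/7}$, for an absolute constant $c>0$.*

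(c) *For all $m$ and $d$, some continuous driver of rank at most $C_md^{1/7}$ has weak and sampling order $m$.*

**Earlier work.** The ODE approximations in [1, 2, 3] and the QUICSORT method [4] have third order for (1). It is shown in [2] that two pieces cannot match the three Brownian integrals used there. Matching further integrals only in expectation is an idea of [3] and of cubature on Wiener space [5]. Forbert and Chin [6] give fourth order factorization methods for (1). Cubature provides piecewise linear drivers of any order in a fixed dimension [5, 7], and the dependence of the number of pieces on $d$ is raised in [8]. We know of no earlier sixth order driver with boundedly many pieces, nor of an order barrier for this class.

As in the barriers for splitting methods [9, 10], our obstruction is a sum of squares. A barrier for the *sampling* order is not automatic. Splittings that alternate Hamiltonian and Ornstein–Uhlenbeck steps can have any sampling order while having weak order one [11]. They are not of the form (2), and our lower bounds do not apply to them.

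The proofs proceed in four steps.

1. Expand (2) in monomials of the integrated path (Section 2).
2. Reduce orders six and seven to linear conditions on a Gaussian covariance (Section 3).
3. Show that sampling accuracy forces the Gram kernel of the integrated path to lie within $O(d^{-1/2})$ of the Brownian covariance (Section 4).
4. Show that this accuracy is enough for every order (Section 5).

Section 6 determines the sampling order of the path in [1].

## 2 Taylor expansion of the underdamped Langevin ODE

Put $Y_t=\int_0^t\omega_s\,ds$ and $Y_*=Z=\omega_1$, so that $Y$ is indexed by $S=[0,1]\cup\{*\}$. When $\omega=W$, each coordinate of $Y$ has covariance

$$R(s,t)=\tfrac16s^2(3t-s)\quad(s\le t),\qquad R(s,*)=\tfrac12s^2,\qquad R(*,*)=1.$$

A **monomial** of degree $k$ is an integral

$$F=\int_{0<t_1<\dots<t_N<1}Y^{(i_1)}_{\tau_1}\cdots Y^{(i_k)}_{\tau_k}\,dt,\qquad \tau_j\in\{t_1,\dots,t_N,1,*\}.$$

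Its **weight** $|F|$ is $N$, plus $\frac12$ for each $\tau_j=*$, plus $\frac32$ for each other $\tau_j$. A product of monomials is a sum of monomials, and the weights add. Inserting a factor $t_j=\int_0^{t_j}ds$ raises the weight by one. The **defect** of a functional is

$$\mathcal D[F]=\mathbb EF(\omega)-\mathbb EF(W).$$

Let $\ell_j=\int_0^1t^j\,d\omega_t$, defined through integration by parts. The coordinates of $\ell_0,\dots,\ell_j$ span the linear monomials of weight at most $j+\frac12$. In one coordinate, the quadratic monomials of weight at most $m$ therefore have the same span as

$$\ell_i\ell_j\quad(i+j\le m-1),\tag{Q1}$$

$$\int_0^1t^jY_t^2\,dt\quad(j\le m-4),\tag{Q2}$$

$$\iint_{s<t}t^is^jY_tY_s\,ds\,dt\quad(i+j\le m-5).\tag{Q3}$$

**Lemma 2.1 (Expansion of one step).** *For $\phi\in C^\infty_{\rm pol}$, $\nu\in\mathbb R$, $w\in\frac12\mathbb N$ and $h\le1$,*

$$\phi(\widehat X_h)=\sum_{|F|\le w}h^{|F|}c_F(x)F+O\big((1+|x|+\|\omega\|_\infty)^kh^{w+1/2}\big).$$

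*The coefficient $c_F$ does not depend on the driver. It is $\sigma^{\deg F}$ times a polynomial in $\nu$, $p$ and the derivatives of $f$ and $\phi$ at $x$. If $\phi\in C_c^\infty$, then $c_F\in C_c^\infty$ and $|x|$ may be dropped from the remainder.*

*Proof.* Equation (2) is equivalent to

$$\widehat Q_{ht}=q+htp-\nu h\int_0^t(\widehat Q_{hs}-q)\,ds+h^2\int_0^t(t-s)f(\widehat Q_{hs})\,ds+\sigma h^{3/2}Y_t,$$

$$\widehat P_h=p-\nu(\widehat Q_h-q)+h\int_0^1f(\widehat Q_{hs})\,ds+\sigma h^{1/2}Z.$$

The solution is smooth in $\sqrt h$. By Grönwall's inequality, its derivatives in $\sqrt h$ grow polynomially in $|x|+\|\omega\|_\infty$. Picard iteration gives the Taylor coefficients. If $\widehat X_h$ lies in a fixed compact set for some $h\le1$, then solving (2) backwards gives $|x|\le C(1+\|\omega\|_\infty)$. This proves the last claim. $\square$

**Lemma 2.2 (Sufficient conditions).** *If $m\ge1$ and $\mathcal D[F]=0$ whenever $|F|<m+1$, then the driver has weak and sampling order $m$.*

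*Proof.* Brownian motion is itself a driver, so Lemma 2.1 gives the weak order.

Let $\Lambda$ be the stable matrix $(q,p)\mapsto(p,-q-\nu p)$. Variation of constants gives

$$\widehat X_h=e^{h\Lambda}x+\sigma\sqrt h\,(0,Z)+\rho,\qquad|\rho|\le Ch(1+\|\omega\|_\infty).$$

Since $\mathbb EZ=0$, the Burkholder and Minkowski inequalities bound each moment of $\widehat X_{kh}-e^{kh\Lambda}x$ uniformly in $k$ and $h\le1$. The chain is Feller, so it has an invariant measure $\widehat\pi_h$ whose moments are bounded uniformly in $h$.

Let $L$ be the generator of (1). For $\phi\in C^\infty_{\rm pol}$, every derivative of $\mathbb E_x\phi(X_t)-\pi(\phi)$ is bounded by $C(1+|x|)^ke^{-\lambda t}$ for some $\lambda>0$ (see [12] and [13], whose assumptions B hold here). Hence $\phi-\pi(\phi)=L\psi$ for some $\psi\in C^\infty_{\rm pol}$.

For every $\psi\in C^\infty_{\rm pol}$, invariance of $\widehat\pi_h$ and the weak order give

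$$\widehat\pi_h(L\psi)=-\sum_{j=2}^m\frac{h^{j-1}}{j!}\,\widehat\pi_h\big(L(L^{j-1}\psi)\big)+O(h^m).$$

Applying this identity repeatedly gives $\widehat\pi_h(L\psi)=O(h^m)$. $\square$

## 3 Gaussian discretizations of Brownian motion

Consider a centred Gaussian driver with i.i.d. coordinates. Let $\widehat R$ be the covariance of one coordinate of $Y$, and put $\Delta=\widehat R-R$.

**Lemma 3.1 (Gaussian order conditions).** *Let $m\in\{6,7\}$. Suppose that $\Delta(*,\cdot)=0$ and that (Q1)–(Q3) have zero defect. If $m=7$, suppose also that $\Delta(1,\cdot)=0$ and $\Delta(t,t)\equiv0$. Then the driver has weak and sampling order $m$.*

*Proof.* Monomials of odd degree have mean zero, and those of even degree have integer weight. So let $|F|\le m$. Apply Wick's formula and substitute $\widehat R=R+\Delta$. Then $\mathcal D[F]$ is a sum of integrals, each containing at least one factor $\Delta$.

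On the simplex, a factor $R$ is a polynomial whose degree is at most the weight of the two factors it replaces. An integral with exactly one $\Delta$ is thus a combination of defects of quadratic monomials of weight at most $m$, and it vanishes.

Suppose that there are at least two factors $\Delta$. We may assume that none has the argument $*$. They then account for weight at least six, so $N\le m-6$. If $m=6$, each is $\Delta(1,1)$, which is zero by (Q1). If $m=7$, each is of the form $\Delta(1,\cdot)$ or $\Delta(t_1,t_1)$, and is again zero. Now apply Lemma 2.2. $\square$

### Five pieces and order six

Let $g_1,\dots,g_4$ be continuous functions on $[-5,5]$ that vanish at $\pm5$ and are affine between consecutive odd integers. Take $g_1,g_2$ even and $g_3,g_4$ odd, with $(g_i(1),g_i(3))$ equal to

$$(2,0),\qquad(2,-2),\qquad(2,0),\qquad(6,-2)$$

respectively. In each coordinate, define

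$$\omega_t=tZ+\frac1{\sqrt{20}}\sum_{i=1}^4\lambda_i\,g_i(10t-5).\tag{3}$$

Here $Z\sim N(0,1)$, $(\lambda_1,\lambda_2)$ and $(\lambda_3,\lambda_4)$ are independent centred Gaussians. The covariances $c_{ij}=\mathbb E\lambda_i\lambda_j$ are

$$c_{11}=\tfrac{125}{48},\qquad c_{12}=-\tfrac{625}{576},\qquad c_{33}=\tfrac{625}{144},$$

$$(c_{22},c_{34},c_{44})=\frac{(11406500,\,-24401125,\,8080100)}{18228672}.$$

Both covariance matrices are positive definite, with determinants $0.452\ldots$ and $0.13\ldots$.

*Proof of Theorem 1(a).* Both $\omega$ and $W$ are $tZ$ plus an independent bridge, so $\Delta(*,\cdot)=0$. By scaling, it remains to compare $b=2^{-1/2}\sum\lambda_ig_i$ with a Brownian bridge on $[-5,5]$. In both cases the even and odd parts are independent. On $[0,5]$, the Brownian even and odd parts, multiplied by $\sqrt2$, have covariances $5-\max(x,y)$ and $\min(x,y)-xy/5$.

Put $\eta_j=\int_{-5}^5x^jb$. Condition (Q1) concerns $\eta_i\eta_j$ with $i+j\le3$. By parity, only $\eta_0^2$, $\eta_0\eta_2$ and $\eta_1^2$ matter. The required identities are

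$$\mathbb E(4\lambda_1)^2=\tfrac{125}3,\qquad\mathbb E\big[4\lambda_1\big(\tfrac{20}3\lambda_1-32\lambda_2\big)\big]=\tfrac{625}3,\qquad\mathbb E(4\lambda_3)^2=\tfrac{625}9,$$

and they hold by the choice of $c_{11},c_{12},c_{33}$.

Now work modulo these products $\eta_i\eta_j$. Let $Jg(x)=\frac12\big(\int_{-5}^xg-\int_x^5g\big)$. The integrated bridge is $Jb+\frac12\eta_0$, so (Q2) reduces to $\int x^j(Jb)^2$ for $j\le2$. The case $j=1$ has mean zero by parity.

In (Q3), the kernels $1$ and $t+s$ give products already covered by (Q1). For the kernel $t-s$, an integration by parts gives $-\int(J^2b)^2$ modulo those products.

Three conditions remain. With all integrals taken over $[0,5]$, direct integration gives the following table.

| $ij$ | 11 | 12 | 22 | 33 | 34 | 44 | Brownian value |
|---|---|---|---|---|---|---|---|
| $15\int Jg_i\,Jg_j$ | 844 | 368 | 260 | 132 | 160 | 380 | $1875$ |
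| $105\int x^2Jg_i\,Jg_j$ | 67148 | 15744 | 8420 | 516 | −16 | 6300 | $453125/3$ |
| $315\int J^2g_i\,J^2g_j$ | 175720 | 68192 | 28856 | 19464 | 9664 | 9800 | $390625$ |

Before multiplication by $15$, $105$ and $315$, the Brownian values are $5^4(\frac16+\frac1{30})$, $5^6(\frac4{45}+\frac1{315})$ and $5^6(\frac1{15}+\frac4{315})$. The two summands come from the even and odd parts.

We need each row, summed against $c_{ij}$ with the off-diagonal entries counted twice, to equal its Brownian value. That is,

$$\begin{aligned}260c_{22}+320c_{34}+380c_{44}&=-875/9,\\8420c_{22}-32c_{34}+6300c_{44}&=48625/6,\\28856c_{22}+19328c_{34}+9800c_{44}&=-31250/9.\end{aligned}$$

The stated values solve this system, so Lemma 3.1 applies. $\square$

**Remark.** The variables $Z,\lambda_1,\lambda_3$ can be taken to be multiples of the variables $W,H,K$ of [1]. The path (3) then matches $\ell_0,\ell_1,\ell_2$ with the Brownian motion pathwise.

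### Bounded rank and order seven

Let $V_M$ be the space of $C^1$ piecewise cubics on the uniform grid with $M$ cells, with $y(0)=y'(0)=0$. We extend $C^1$ functions to $S$ by $y(*)=y'(1)$.

We use the following standard description of scalar integrated Brownian motion $Y$. Its conditional mean, given $(Y,W)$ on the grid, is its Hermite interpolant in $V_M$. The covariance $R_M$ of this interpolant is nondegenerate on $V_M$ and increases under refinement. The residual $\zeta$ is independent of the interpolant and consists of independent rescaled copies of one process, one on each cell. At relative position $u$ in a cell,

$$\operatorname{Var}\zeta=\frac{u^3(1-u)^3}{3M^3}.\tag{4}$$

*Proof of Theorem 2(a).* Let $y_M$ be the square root of (4). It is $C^1$, and both $y_M$ and $y_M'$ vanish on the grid.

Let $V^\circ=\{y\in V_8:y(1)=y'(1)=0\}$. Choose $v_0,v_1,v_2\in V^\circ$ supported in $[\frac12,1]$ and $w_0,w_1,w_2\in V^\circ$ supported in $[0,\frac12]$, such that

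$$\int t^iv_j=\int t^iw_j=\delta_{ij}\qquad(0\le i,j\le2).$$

These exist because three translates of a nonnegative Hermite bump have an invertible moment matrix. For $M$ divisible by $8$, set

$$\widehat R=R_M+y_M\otimes y_M+\sum_{i+j\le2}\gamma_{ij}\,(v_i\otimes w_j+w_j\otimes v_i),$$

$$\gamma_{ij}=\iint_{s<t}t^is^j\,(R-R_M-y_M\otimes y_M)(t,s)\,ds\,dt=O(M^{-3}).$$

The final sum vanishes on the diagonal. Hence $\Delta(t,t)$, $\Delta(1,\cdot)$ and $\Delta(*,\cdot)$ are all zero. The choice of $\gamma_{ij}$ gives (Q3) for $m=7$. Together, these identities cover every quadratic monomial of weight at most seven.

Finally, $R_M\ge R_8\ge R_8-R_1$, and $R_8-R_1$ is nondegenerate on $V^\circ$. So $\widehat R$ is positive semidefinite for some fixed large $M$. It is the covariance of a $C^1$ Gaussian process built from at most $2M+1$ functions. The derivative of this process is the required driver, by Lemma 3.1. $\square$

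## 4 Approximation of the stationary distribution by ODEs

Throughout this section, the driver has sampling order $m$. We replace it by

$$t\mapsto O(\omega_1-\omega_{1-t}),$$

where $O$ is an independent uniformly distributed orthogonal matrix. This preserves the number of pieces and the rank. From now on $\omega$ and $\mathcal D$ refer to the new driver.

Call an expansion in $\sqrt h$ **exact** if its coefficients up to and including that of $h^m$ have zero defect.

**Lemma 4.1 (Energy identity).** *Solve (2) with friction coefficient $-\beta\sigma^2/2$. Then the expansion of*

$$\exp\big(-\beta(\mathcal H(\widehat X_h)-\mathcal H(x))\big)$$

*is exact for all $x$, all $\beta,\sigma>0$ and every $U$ that is smooth near $q$.*

*Proof.* Let $\widehat{\mathcal P}_h$ be the transition operator of the original driver, and let $\phi\in C_c^\infty$. By Lemma 2.1,

$$\widehat{\mathcal P}_h\phi-\phi=\sum_{j=1}^{2m}h^{j/2}\phi_j+O(h^{m+1/2})$$

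uniformly, with $\phi_j\in C_c^\infty$. Therefore

$$\pi(\widehat{\mathcal P}_h\phi-\phi)=(\pi-\widehat\pi_h)(\widehat{\mathcal P}_h\phi-\phi)=O(h^{m+1/2}).$$

For Brownian motion, the left side is zero.

For each path, the one-step map $\Phi$ is a diffeomorphism with Jacobian $e^{-\nu dh}$. Thus

$$\pi(\widehat{\mathcal P}_h\phi)=C\,e^{\nu dh}\int\phi(x)\,\mathbb E\,e^{-\beta\mathcal H(\Phi^{-1}x)}\,dx,$$

where $C$ is the normalizing constant of $\pi$. Up to reversal of momenta, $\Phi^{-1}$ is obtained by solving (2) with friction $-\nu$ and the path $\omega_1-\omega_{1-t}$. Since $\phi$ is arbitrary, Lemma 2.1 gives exactness for this reversed path at each $x$.

Rotating $U$ and $x$ gives exactness for each fixed rotation of the path, and we may average over $O$. Finally, the coefficients only involve derivatives of $U$ at $q$, so the assumption on $U$ at infinity plays no role. $\square$

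Now set the friction to zero, and expand the energy change as

$$\mathcal H(\widehat X_h)-\mathcal H(x)=\sum_{k\ge1}\sigma^kE_k,$$

where $E_k$ has degree $k$ in $\omega$. Let $q(t)$ be the noiseless trajectory, and put $u=\dot q$ and $A_t=f'(q(t))$. For a smooth path and $h=1$, the energy change is $\sigma\int\widehat P\cdot d\omega$. Hence

$$E_1=\int_0^1u\cdot d\omega,\qquad E_2=\tfrac12|Z|^2+\int_0^1(Z-\omega_t)\cdot A_t\xi_t\,dt,\tag{5}$$

where $\xi_t=Y_t+\int_0^t(t-s)A_s\xi_s\,ds$. For general $h$, replace $u(t)$ by $u(ht)$ and $A_t$ by $h^2A_{ht}$, and multiply $E_k$ by $h^{k/2}$. After integration by parts, the resulting identities involve only $Y$ and $Z$. They therefore extend to all paths by continuity.

**Lemma 4.2 (Prescribing the Hessian).** *Let $A_t$ be smooth and symmetric, and let $\ddot u=Au$ with $u(0)\ne0$. Then, for small $t$, the pair $(u,A)$ arises from a smooth potential.*

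*Proof.* Put $q(t)=\int_0^tu$. Choose a smooth function $\theta$ near the origin with $\theta(q(t))=t$. Define $U(y)=-V(\theta(y),y)$, where

$$V(t,y)=\tfrac12|u(t)|^2+\dot u(t)\cdot(y-q(t))+\tfrac12(y-q(t))\cdot A_t(y-q(t)).$$

Since $\ddot u=Au$, we have $\partial_tV=O(|y-q(t)|^2)$. So $-U$ and $V(t,\cdot)$ agree to second order at $q(t)$. This gives $f(q(t))=\dot u(t)$ and $f'(q(t))=A_t$. $\square$

**Proposition 4.3 (Necessary conditions).** *Every quadratic monomial of weight at most $m$ has zero defect. So does every product of four linear monomials with total weight at most $m$. Moreover, the expansions of*

$$E_1^2E_2,\qquad E_2^2+2E_1E_3,\qquad E_4$$

*are exact.*

*Proof.* Each coefficient in Lemma 4.1 is a polynomial in $\sigma$ and $\beta$. A term of degree $k$ in $\omega$ and degree $j$ in the friction carries $\sigma^{k+2j}$. Terms with $k=0$ have zero defect. The coefficient of $\sigma^2$ therefore shows that $\frac12\beta^2E_1^2-\beta E_2$ is exact. Hence $E_1^2$ and $E_2$ are both exact.

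Any polynomial $u(t)=\sum u_jt^j$ with $u_0\ne0$ solves $\ddot u=Au$ near zero for some smooth symmetric $A$. Then $E_1=\sum h^{j+1/2}u_j\cdot\ell_j$. Comparing coefficients in the $u_j$ shows that (Q1) has zero defect.

Next take $A_t=\epsilon\,\alpha(t)B$, with $\alpha$ a polynomial and $B$ symmetric. At $h=1$, the coefficient of $\epsilon$ in $E_2$ is

$$Z\cdot B\int_0^1\alpha Y\,dt-\tfrac12\alpha(1)\,Y_1\cdot BY_1+\tfrac12\int_0^1\alpha'\,Y\cdot BY\,dt.\tag{6}$$

For $\alpha=t^{j+1}$, this appears with the power $h^{j+4}$. Its first two terms are products of linear monomials, so (Q2) has zero defect.

Take $B=e_1e_1^{\top}$. Modulo products of linear monomials, the coefficient of $\epsilon^2$ is

$$\iint_{s<t}\partial_t\kappa(t,s)\,Y^{(1)}_tY^{(1)}_s\,ds\,dt,\qquad\kappa=(t-s)\alpha(t)\alpha(s).$$

By polarization, $\kappa$ may be any antisymmetric homogeneous polynomial of degree $j+1$. The associated power is $h^{j+5}$.

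The symmetric part of $\partial_t\kappa$ again contributes products of linear monomials. Its antisymmetric part is $\frac12(\partial_t+\partial_s)\kappa$. Taking $\kappa=(t-s)^{2a+1}(t+s)^{b+1}$ shows that this part spans the antisymmetric polynomials of degree $j$. So (Q3) has zero defect. By orthogonal invariance, all quadratic monomials of weight at most $m$ have zero defect.

In the coefficient of $\sigma^4$, the terms involving the friction have degree zero or two in $\omega$. We have just shown that their defects vanish. It follows that

$$\tfrac1{24}\beta^4E_1^4-\tfrac12\beta^3E_1^2E_2+\tfrac12\beta^2(E_2^2+2E_1E_3)-\beta E_4$$

is exact, and so is each of its four terms. Comparing coefficients in $E_1^4$ gives the claim about products of four linear monomials. $\square$

**Proposition 4.4 (Concentration at order seven).** *If $m\ge7$ and $j\in\{0,1\}$, then*

$$\mathbb E\int_0^1\Big(\frac{Y_t\cdot\ell_j}{d}-\frac{t^{j+2}}{(j+2)!}\Big)^2dt=\frac{C_j}{d},$$

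*where $C_0$ is an absolute constant and $C_1=2/63$.*

*Proof.* Take $A_t=\epsilon tB$. The coefficients of $E_1^2E_2$ are polynomials in $u(0)$, $\dot u(0)$ and $\epsilon$. Its exactness therefore extends to $u(0)=0$, and we can choose $u=t^jv+O(\epsilon)$ for any vector $v$.

The coefficient of $\epsilon$ in $E_1^2E_2$ carries $h^{2j+5}$. By (6), it is

$$\tfrac12(v\cdot\ell_j)^2\int_0^1Y\cdot BY\,dt$$

plus products of four linear monomials of total weight at most $2j+5\le7$. Polarization gives

$$\mathcal D\Big[\ell_j^{(a)}\ell_j^{(b)}\int_0^1Y^{(c)}Y^{(e)}\,dt\Big]=0\qquad\text{for all }a,b,c,e.\tag{7}$$

Expand the square in the statement. The quartic term is covered by (7), and the cross term is quadratic with weight at most $2j+5$. So the expectation has its Brownian value.

For Brownian motion, $Y_t\cdot\ell_j/d$ is an average of $d$ independent variables with mean $t^{j+2}/(j+2)!$. When $j=1$, each has variance $t^3/9+t^6/36$, whose integral is $2/63$. $\square$

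*Proof of Theorem 1(b).* The function $t\mapsto Y_t\cdot\ell_1/d$ is quadratic on each piece. On an interval of length $\lambda$, the squared $L^2$ distance from $t^3/6$ to the quadratics is $\lambda^7/100800$. The lengths of the pieces sum to one, so their seventh powers sum to at least $n^{-6}$. Proposition 4.4 gives

$$\frac{n^{-6}}{100800}\le\frac2{63d},$$

which is the claim. $\square$

*Proof of Theorem 2(b).* Take $m=8$. Since $\mathbb E|Z|^2=d$, we have $r\ge1$, so we may assume that $d$ is large. Constants below do not depend on $d$. Define

$$G(s,t)=\frac{Y_s\cdot Y_t}{d},\qquad\Theta=G-R,\qquad\Theta_i=Y^{(i)}\otimes Y^{(i)}-R.$$

Let $\mu$ be Lebesgue measure on $[0,1]$ plus unit masses at $1$ and $*$. Put

$$D_0=\mathbb E\sum_{\tau\in\{1,*\}}\int_S\Theta(\tau,s)^2\,\mu(ds),$$

$$D=D_0+\mathbb E\int_0^1\!\!\int_0^1\Theta(s,t)^2\,ds\,dt+\mathbb E\int_0^1\Theta(t,t)^2\,dt.$$

As $Z=\ell_0$ and $Y_1=\ell_0-\ell_1$, Propositions 4.3 and 4.4 give $D_0\le C/d$. We will show that $D\le C/d$.

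*Step 1: defects of quartic monomials.* Let $F$ have weight at most eight and coordinate indices $(1,1,2,2)$. Quadratic defects vanish, so

$$\mathcal D[F]=\mathbb E\int\Theta_1(\tau_1,\tau_2)\,\Theta_2(\tau_3,\tau_4)\,dt.$$

By exchangeability,

$$\mathbb E[\Theta\otimes\Theta]=(1-\tfrac1d)\,\mathbb E[\Theta_1\otimes\Theta_2]+\tfrac1d\,\mathbb E[\Theta_1\otimes\Theta_1].$$

Orthogonal invariance gives $\mathbb E(Y^{(1)}_s)^4\le3\,\mathbb EG(s,s)^2$, and the $\mu$-integral of the right side is at most $C(1+D)$. Therefore

$$\mathcal D[F]=\mathbb E\int\Theta(\tau_1,\tau_2)\,\Theta(\tau_3,\tau_4)\,dt+O\Big(\frac{1+D}d\Big).\tag{8}$$

By orthogonal invariance, the defect of any quartic monomial is a sum of at most three defects of this type, one for each pairing of its factors.

Call a quartic monomial of weight at most eight *anchored* if some $\tau_j$ is $1$ or $*$. For an anchored monomial, (8) and the Cauchy–Schwarz inequality give

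$$|\mathcal D[F]|\le C\sqrt{D_0D}+C\,\frac{1+D}d.\tag{9}$$

*Step 2: two further conditions.* Set

$$F_1=\Big(\int_0^1Y^{(1)}Y^{(2)}\,dt\Big)^2,\qquad F_2=\int_0^1\big(Y^{(1)}Y^{(2)}\big)^2\,dt.$$

We claim that their defects are combinations of defects of anchored monomials, with coefficients independent of $d$.

Start from $x=(0,e_3)$ with $U=-\epsilon\,q^{(1)}q^{(2)}q^{(3)}$. Then $u=e_3$ and $A_t=\epsilon tB$, where $B=e_1e_2^\top+e_2e_1^\top$. Write $E_{k,j}$ for the coefficient of $\epsilon^j$ in $E_k$ at $h=1$. The coefficient of $\epsilon^2$ in $E_2^2+2E_1E_3$ is

$$h^8\big(E_{2,1}^2+|Z|^2E_{2,2}+2Z^{(3)}E_{3,2}\big),$$

and it has zero defect. The functionals $E_{2,1},E_{2,2},E_{3,2}$ involve only the first three coordinates and do not depend on $d$.

By (6), $E_{2,1}^2-F_1$ is a combination of anchored monomials. So are $Z^{(3)}E_{3,2}$ and $(Z^{(i)})^2E_{2,2}$ for $i\le3$. For $i>3$, apply the exactness of $E_1^2E_2$ with the same $A$ and with $u=e_i$. This gives $\mathcal D[(Z^{(i)})^2E_{2,2}]=0$, and proves the claim for $F_1$.

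For $F_2$, start from the same point with $U=-\epsilon\,q^{(3)}g(q)$, where $g(q)=(q^{(1)}q^{(2)})^2$. The coefficient of $\epsilon$ in $E_4$ is $h^7$ times

$$\int_0^1t\,(Z-\omega_t)\cdot\nabla g(Y_t)\,dt=F_2-g(Y_1)+Z\cdot\int_0^1t\,\nabla g(Y_t)\,dt.$$

This has zero defect, and the last two terms are anchored. The claim follows.

*Step 3: conclusion.* By (8),

$$\mathcal D[F_1]+\mathcal D[F_2]=D-D_0+O\Big(\frac{1+D}d\Big).$$

Step 2 and (9) now give $D\le C\sqrt{D/d}+C(1+D)/d$. Since $D$ is finite, $D\le C/d$ for large $d$.

As an operator on $L^2[0,1]$, the kernel $G$ has rank at most $r$. Let $\rho_1\ge\rho_2\ge\cdots$ be the eigenvalues of $R$. We have $R\ge R-R_M$, and $R-R_M$ is a direct sum of $M$ operators, each with norm $cM^{-4}$. Hence $\rho_M\ge cM^{-4}$ for every $M$. By the Eckart–Young theorem,

$$\frac Cd\ge\mathbb E\|G-R\|_{L^2([0,1]^2)}^2\ge\sum_{M>r}\rho_M^2\ge c\,r^{-7}.\qquad\square$$

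## 5 Discretizations of Brownian motion with arbitrary order

Fix $m$. We shall choose one of finitely many deterministic paths at random, and apply a uniformly distributed orthogonal matrix $O$. It suffices to treat large $d$, since the hypothesis of Lemma 2.2 is preserved when coordinates are discarded.

For a path with Gram kernel $G(s,t)=Y_s\cdot Y_t/d$, consider the average of a monomial $F(O\omega)$ over $O$. By the first fundamental theorem for the orthogonal group [14], it is a linear combination of integrals of products of factors $G(\tau_i,\tau_j)$. The coefficients do not depend on the path.

Substitute $G=R+K/\sqrt d$ and expand. For $|F|<m+1$, this produces finitely many integrals of products of factors $R$ and $K$. Collect them in a vector $\Psi(K)$. The polynomial map $\Psi$ is continuous in the uniform norm on $S^2$ and **does not depend on $d$**.

Let $K_d$ be the random kernel $\sqrt d\,(G-R)$ for Brownian motion. Since Brownian motion is orthogonally invariant, Lemma 2.2 shows that it is enough to match $\mathbb E\Psi(K_d)$.

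Let $\mathcal K$ be the space of symmetric kernels lying in $V_M\otimes V_M$ for some dyadic $M$. By Hermite interpolation, its uniform closure $\overline{\mathcal K}$ contains $R$ and the Gram kernel of every continuous path.

The next lemma adapts the relative interior argument of Hayakawa and Tanaka [7]. We apply it to the fluctuations of the Gram kernel, which makes it uniform in $d$.

**Lemma 5.1 (Exact matching from approximate kernels).** *There are finitely many $K^j\in\mathcal K$ and $\delta>0$ such that the following holds for all large $d$. If $\widehat K^j\in\overline{\mathcal K}$ and $|\Psi(\widehat K^j)-\Psi(K^j)|<\delta$ for each $j$, then $\mathbb E\Psi(K_d)$ is a convex combination of the $\Psi(\widehat K^j)$.*

*Proof.* Put $k_s(u)=(s-u)_+$ and $k_*=1$, so that $R(s,t)=\langle k_s,k_t\rangle_{L^2}$. With $\mathcal B$ a Brownian sheet, define

$$K_\infty(s,t)=\frac1{\sqrt2}\iint(k_s\otimes k_t+k_t\otimes k_s)\,d\mathcal B.$$

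This continuous Gaussian kernel has the same covariance as $K_d$. The space $\mathcal K$ is dense in its Cameron–Martin space, so its support is $\overline{\mathcal K}$.

Each $K_d$ is a normalized sum of i.i.d. centred kernels. Its mixed moments at fixed points therefore converge boundedly to those of $K_\infty$. Hence $\mathbb E\Psi(K_d)\to v:=\mathbb E\Psi(K_\infty)$. All these vectors, and the whole of $\Psi(\overline{\mathcal K})$, lie in the affine hull of $\Psi(\mathcal K)$.

Suppose that $v$ were not in the relative interior of the convex hull of $\Psi(\mathcal K)$. Then some affine function would be nonnegative on $\Psi(\mathcal K)$, not identically zero there, and nonpositive at $v$. It would vanish at $\Psi(K_\infty)$ almost surely. By continuity it would vanish on $\Psi(\overline{\mathcal K})$, which is a contradiction.

So $v$ is interior, relative to the affine hull, to a polytope with vertices $\Psi(K^j)$. This remains true when $v$ and the vertices are moved slightly within the affine hull. $\square$

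Choose a dyadic $M_0$ with every $K^j\in V_{M_0}\otimes V_{M_0}$. Since $R_{M_0}$ is nondegenerate on $V_{M_0}$, for large $d$ we have

$$R+K^j/\sqrt d\ \ge\ R_M+K^j/\sqrt d\ \ge\ 0\qquad(M\ge M_0\text{ dyadic}).\tag{10}$$

A positive semidefinite kernel of rank at most $d$ can be written as $\frac1d\sum_{i\le d}y_i\otimes y_i$. If the $y_i$ are $C^1$ with $y_i(0)=y_i'(0)=0$ and $y_i(*)=y_i'(1)$, it is the Gram kernel of the path $(y_1',\dots,y_d')$. It therefore remains to find such kernels $G^j$ for which $\widehat K^j=\sqrt d\,(G^j-R)$ satisfies Lemma 5.1.

*Proof of Theorem 1(c).* On each of $M$ equal cells, let $Ty$ be the $C^1$ function that is quadratic on both half-cells and agrees with $y$ and $y'$ at the ends of the cell. The operator $T$ is local and reproduces quadratics. Hence

$$(Ty-y)(s)=\int_0^1e_s(u)\,y''(u)\,du,$$

where $e_s$ is supported in the cell containing $s$, $|e_s|\le C/M$, $\int e_s=0$ and $e_*=0$. Each $k_t$ is 1-Lipschitz, so

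$$\big((T\otimes T)R-R\big)(s,t)=\langle e_s,k_t\rangle+\langle k_s,e_t\rangle+\langle e_s,e_t\rangle=O(M^{-3})$$

uniformly on $S^2$.

Set $G^j=(T\otimes T)(R+K^j/\sqrt d)$. By (10), it is positive semidefinite, and its rank is at most $2M$. If $2M\le d$, it is the Gram kernel of a continuous path with $2M$ linear pieces. Moreover,

$$\|\widehat K^j-K^j\|_\infty\le C\sqrt d\,M^{-3}+\|(T\otimes T)K^j-K^j\|_\infty.$$

The last term tends to zero as $M\to\infty$. So $M=\lceil C'd^{1/6}\rceil$ suffices, for a large constant $C'$ depending only on $m$. $\square$

*Proof of Theorem 2(c).* We use Maurey's empirical method [15]. Let $M$ be dyadic, and let $\zeta_1,\dots,\zeta_M$ be independent copies of the residual in (4). Set

$$G^j=R_M+\frac{K^j}{\sqrt d}+\frac1M\sum_{a=1}^M\zeta_a\otimes\zeta_a.$$

By (10), this kernel is positive semidefinite, and its rank is at most $3M$.

The difference $\widehat K^j-K^j$ is $\sqrt d$ times an average of $M$ independent centred kernels. By (4) and the Marcinkiewicz–Zygmund inequality,

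$$\sup_{s,t}\big\|(\widehat K^j-K^j)(s,t)\big\|_{L^k(\mathbb P)}\le C_k\sqrt d\,M^{-7/2}\qquad\text{for each }k.$$

When $\sqrt d\,M^{-7/2}\le1$, Hölder's inequality gives

$$\mathbb E\big|\Psi(\widehat K^j)-\Psi(K^j)\big|\le C\sqrt d\,M^{-7/2}.$$

Take $M$ between $C'd^{1/7}$ and $2C'd^{1/7}$, with $C'$ large. Then $3M\le d$ for large $d$, and for each $j$ some realization of $G^j$ satisfies Lemma 5.1. $\square$

## 6 Example: the three-piece path

The first open question in [1] concerns the stationary distribution of its method. We can now give the order when the ODE is solved exactly.

**Corollary 6.1 (Sampling order of the three-piece path).** *The driver of [1] has sampling order three, but not four. Among the conditions (Q1)–(Q3) for $m=5$, only (Q2) fails. In each coordinate,*

$$\mathcal D\Big[\int_0^1Y_t^2\,dt\Big]=\frac{\sqrt5-3}{3600}.$$

*Proof.* The path matches $\ell_0,\ell_1,\ell_2$, so Lemma 2.2 gives order three. By the choice of knots in [1], its $\ell_3$ is the Brownian conditional expectation given these three variables. The path is also $tZ$ plus an independent bridge, and its law is invariant under time reversal. These facts give (Q1) and (Q3) for $m=5$.

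Rescale to $[-1,1]$, put $a=1/\sqrt5$, and argue as in Section 3.

- The even part of the bridge, multiplied by $\sqrt2$, is a multiple of $g=\min(1-a,1-|x|)$. The coefficient has variance $\frac{25}{12}$, and $\int_0^1(Jg)^2=\frac2{25}-\frac{2a}{375}$.
- The odd part, multiplied by $\sqrt2$, is a multiple of the odd hat function with $g(a)=1$. The coefficient has variance $\frac{3-5a}2$, and $\int_0^1(Jg)^2=\frac7{150}+\frac a{10}$.

The total is $\frac{14}{75}+\frac a{45}$, whereas the Brownian value is $\frac15$. Scaling back to $[0,1]$ divides the difference by $16$, which gives the stated defect. As it is nonzero, Proposition 4.3 excludes sampling order four. $\square$

## 7 Future work

- Is five the smallest number of pieces that gives order six in every dimension?
- Do the barriers persist if only the position marginal of $\pi$ is required to be accurate?
- Can the drivers in Section 5, which are obtained by an existence argument, be made explicit?
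- Which ODE solver retains order six along the path (3) with the fewest evaluations of $f$?
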